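\documentclass[a4paper,11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{\bf Convex Gradient Networks: Sharp Synchronization Rates on Undirected Graphs and a Recurrence Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how fast diffusively coupled gradient flows of convex functions with a common minimizer synchronize. The graph may be finite or infinite. It is locally finite with bounded weighted degrees, and the initial states lie within distance $R$ of a common minimizer. On every fixed connected undirected graph and at every time $t$, the worst-case disagreement between nodes $i$ and $j$ lies between $1/3$ and $2$ times $R\min\{1,\sqrt{r(i,j)/L_t(i)}\}$. Here $r$ is the effective resistance, and $L_t(i)$ is the expected time that the random walk started at $i$ spends at $i$ before time $t$. The lower bound needs state dimension at least two. No strict convexity, Lipschitz constant or network size enters. We then prove that a fixed or periodically switching, jointly strongly connected digraph synchronizes all such networks if and only if its random walk is recurrent. Thus convexity guarantees synchronization on $\mathbb Z$ and $\mathbb Z^2$, and not on $\mathbb Z^3$. For undirected switching in which every edge of a connected reference graph is uniformly persistently active, the rate and the criterion hold for time averages. An example shows that the averaging cannot be dropped.
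\end{abstract}

\section{Introduction}

A central question about dynamics over networks is whether local interactions can bring different nodes into agreement. For nonlinear nodes with diffusive coupling, the classical answers compare the self-dynamics with the Laplacian spectrum and require the coupling to dominate \cite{pecora,wuchua}.

Shi, Proutiere and Johansson \cite{spj} identified a class of self-dynamics that cooperates with the coupling. Each node follows the gradient flow of its own convex function. If the functions have a common minimizer, a finite network synchronizes for every positive gain and every uniformly jointly strongly connected switching graph with a dwell time and weights bounded above and below. No Lipschitz condition is needed. Related convergence theorems cover projected consensus \cite{nop}, cut-balanced graphs \cite{proskurnikov}, paracontractions \cite{fullmer} and switched subgradient systems \cite{goebel}. Convergence rates (under strict convexity) and constrained states are the two further topics proposed in \cite{spj}.

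These theorems do not say whether the cooperation survives in a large network. On a fixed undirected graph with $N$ nodes the whole system is a gradient flow, and the standard estimate \cite{brezis} bounds its energy by $NR^2/(2t)$ when each node starts within distance $R$ of a common minimizer. For bounded degrees this says nothing until $t$ is of order $N$. Must two neighbors wait that long, or can they agree in a time determined by their surroundings? On which infinite graphs do they agree at all?

Results beyond the spectral gap are available under more structure. They include linear consensus and gossip in networks of given dimension \cite{bamieh,berthier}, decentralized stochastic gradient descent for smooth costs \cite{vogels}, and local stability of phase-locked oscillators on infinite graphs \cite{bramburger}. Closest in spirit is the work of Gallay and Slijep\v{c}evi\'c \cite{gs1,gs2} on formally gradient partial differential equations with infinite energy. There, solutions are near equilibrium at most times when the space dimension is at most two. We are not aware of an earlier sharp bound that holds at each time, on each undirected graph, for arbitrary convex self-dynamics.

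In this paper, we prove such a bound and find the graphs on which convexity guarantees synchronization. All graphs are locally finite with bounded weighted degrees, and all initial states are bounded. Suppose that the convex functions $F_i$ have a common minimizer. On a fixed connected undirected graph we show that
$$
F_i(x_i(t))-\min F_i\le \frac{R^2}{2L_t(i)},\qquad
|x_i(t)-x_j(t)|\le 2R\sqrt{\frac{r(i,j)}{L_t(i)}},
$$
where $L_t(i)$ is the expected local time of the random walk and $r(i,j)$ is the effective resistance. The first inequality is the classical rate of a single gradient flow, with time replaced by local time. On every such graph it is sharp up to an absolute constant. So is the second, whenever it improves on the trivial bound $2R$ and the state dimension is at least two. The disagreement estimate also holds, with another constant, for projected consensus with lazy symmetric weights.

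For fixed or periodic digraphs that are jointly strongly connected, recurrence is necessary and sufficient for all such networks to synchronize. For persistent undirected switching the same is true in the time average, and it can fail for the ordinary limit. Without a common minimizer, and under uniform bounds on the self-dynamics, strong coupling on a fixed connected undirected graph guarantees approximate synchronization exactly when the graph has the Liouville property.

The total energy may be infinite, and the energy near a node need not decrease. We therefore build a second trajectory, which starts at rest and is steered at the single node $i$ so as to meet $x_i$ at time $t$. A force of size $R/L_t(i)$ suffices, and an energy inequality shows that such a force leaves little energy in the network. Control at one node is familiar from pinning \cite{pinning}. Forcing two trajectories to meet at a prescribed time is the idea behind coupling by change of measure \cite{atw}. The energy inequality uses a variant of the Alekseev--Gr\"obner formula \cite{hairer}.

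Section~2 collects preliminary facts, and Section~3 defines the problem. Section~4 treats fixed undirected graphs. Section~5 treats directed and time-varying graphs, and Section~6 concludes. The auxiliary lemmas are proved in the Appendix.

\section{Preliminaries}

This section fixes notation and records the linear estimates that we need.

\subsection{Graphs and Linear Flows}

The node set $\mathrm V$ is finite or countably infinite. The arc $(j,i)$ has a measurable weight $a_{ij}(t)\ge0$. Throughout the paper, for each $i$ only finitely many $a_{ij}$ are not identically zero, and
$$
\sum_j a_{ij}(t)\le d^*\qquad\text{for all } i,t.
$$
The graph is {\it undirected} if $a_{ij}=a_{ji}$. For $u:\mathrm V\to\mathbb R^m$ put
$$
(\Delta_tu)_i=\sum_j a_{ij}(t)(u_j-u_i),\qquad \|u\|^2=\sum_i|u_i|^2 .
$$
We write $|u|$ for the function $i\mapsto|u_i|$ and $e_i$ for the indicator of node $i$. Inequalities between functions on $\mathrm V$ hold nodewise. A {\it trajectory} has locally absolutely continuous components and is bounded, uniformly over the nodes, on bounded time intervals.

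Let $P(t,s)$ be the transition matrix of $\dot u=\Delta_tu$. It is stochastic, and doubly stochastic for undirected graphs. Variation of constants gives
\begin{equation}\label{eq:pos}
P_{ii}(t,s)\ge e^{-d^*(t-s)},\qquad P_{ij}(t,s)\ge e^{-d^*(t-s)}\int_s^ta_{ij}\quad(j\ne i).
\end{equation}
The following standard comparison principle is proved in Appendix A.

\begin{lemma}\label{lem:comp}
Let $u$ be a real trajectory on $[s,t]$.

(i) If $u(s)\le0$ and, for each $i$, $\dot u_i\le(\Delta_\sigma u)_i$ at almost every time $\sigma$ with $u_i(\sigma)>0$, then $u\le0$.

(ii) If $\dot u\le\Delta_\sigma u+b$ with $b$ bounded and measurable, then
$u(t)\le P(t,s)u(s)+\int_s^tP(t,\sigma)b(\sigma)\,d\sigma$.
\end{lemma}

\subsection{Resistance and Local Time}

Let the graph be fixed, undirected and connected, and write $p_t=e^{t\Delta}$. The Dirichlet form and the (free) effective resistance are
$$
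\mathcal E(u)=\sum_{\{k,l\}}a_{kl}|u_k-u_l|^2,\qquad
r(i,j)=\max\big\{(\theta_i-\theta_j)^2:\ \theta:\mathrm V\to\mathbb R,\ \mathcal E(\theta)\le1\big\}.
$$
The maximum is finite by connectivity and is attained by Fatou's lemma. Applied to each coordinate, the definition gives $|u_i-u_j|^2\le r(i,j)\mathcal E(u)$. The associated bilinear form satisfies $\mathcal E(\theta,\theta')=-\sum_k\theta_k(\Delta\theta')_k$ for square-summable functions.

For a given node $i$ define
$$
g_t(k)=\int_0^tp_s(k,i)\,ds,\qquad L_t(i)=g_t(i).
$$
We call $L_t(i)$ the {\it local time} of $i$. It is the expected time spent at $i$ during $[0,t]$ by the walk that starts at $i$ and jumps with rates $a_{kl}$. We have
\begin{equation}\label{eq:green}
\partial_tg_t=p_t(\cdot,i)=\Delta g_t+e_i,\qquad \sum_kg_t(k)=t .
\end{equation}
The graph is {\it recurrent} if $L_\infty(i)=\infty$ and {\it transient} otherwise. This does not depend on $i$, and finite graphs are recurrent. The graph has the {\it Liouville property} if every bounded real solution of $\Delta\theta=0$ is constant. See \cite{lyons,kls} for background. The next lemma is also standard and is proved in Appendix B. By (\ref{eq:green}), its first part applies to $g=g_t$.

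\begin{lemma}\label{lem:green}
(i) If $g\ge0$ is summable and $-\Delta g\le e_i$, then $\mathcal E(g)\le g(i)$ and $0\le g(i)-g(j)\le r(i,j)$ for all $j$.

(ii) On a transient graph, $\theta_i^2\le L_\infty(i)\,\mathcal E(\theta)$ for every square-summable $\theta$.
\end{lemma}

\subsection{Convex Analysis}

A $C^1$ convex function $F$ satisfies $\langle\nabla F(y)-\nabla F(y'),y-y'\rangle\ge0$. If $z$ is a minimizer, then
\begin{equation}\label{eq:convex}
\langle\nabla F(y),y-z\rangle\ge F(y)-\min F .
\end{equation}
For a nonempty closed convex set $Z$ with projector $P_Z$, the function $\operatorname{dist}(y,Z)^2$ is convex and has gradient $2(y-P_Zy)$.

\section{Problem Definition}

Node $i$ has a state $x_i\in\mathbb R^m$, where $m\ge1$ is fixed. We study the model of \cite{spj},
\begin{equation}\label{eq:sys}
\dot x_i=-\nabla F_i(x_i)+K\sum_ja_{ij}(t)(x_j-x_i),\qquad i\in\mathrm V .
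\end{equation}
A {\it solution} is a trajectory that satisfies (\ref{eq:sys}) almost everywhere. Except in Section~4.3, we absorb the gain $K>0$ into the weights and take $K=1$. We use two assumptions.

\medskip
\noindent{\bf[A1]} Each $F_i:\mathbb R^m\to\mathbb R$ is convex and $C^1$ and attains its minimum. We normalize $\min F_i=0$.

\smallskip
\noindent{\bf[A2]} The set $Z=\bigcap_i\arg\min F_i$ is nonempty.
\medskip

Under A2 we fix $z\in Z$ and assume that $|x_i(0)-z|\le R$ for all $i$. In the proofs we translate $z$ to the origin. By (\ref{eq:convex}), the condition
\begin{equation}\label{eq:inward}
\langle\nabla F_i(y),y\rangle\ge0\qquad\text{for all $i$ and all } |y|\ge R
\end{equation}
then holds for every $R$. The next two lemmas are proved in Appendix C.

\begin{lemma}\label{lem:well}
Let A1 hold.

(i) Any two solutions satisfy $|x(t)-x'(t)|\le P(t,s)|x(s)-x'(s)|$ for $t\ge s$.

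(ii) If (\ref{eq:inward}) holds and $|x(0)|\le R$, there is a unique solution on $[0,\infty)$, and $|x(t)|\le R$.

(iii) In (ii), let finite sets $\mathrm V_n$ increase to $\mathrm V$. Let $F_i^n$ satisfy A1 and (\ref{eq:inward}), with $\nabla F_i^n\to\nabla F_i$ locally uniformly. Then the solutions on the induced subgraphs, with the functions $F_i^n$ and the same initial states, converge to $x$ at each node, locally uniformly in time.
\end{lemma}

\begin{definition}
A solution {\rm synchronizes} if $|x_i(t)-x_j(t)|\to0$ for every pair $i,j$. It {\rm synchronizes in mean} if $t^{-1}\int_0^t|x_i-x_j|^2\to0$ for every pair. A fixed or time-varying graph is {\rm synchronizing} (in mean) if, for all functions satisfying A1 and A2, every solution with bounded initial states synchronizes (in mean).
\end{definition}

\begin{lemma}\label{lem:nec}
Let A1 hold. If a solution with $\sup_{i,t}|x_i(t)|<\infty$ synchronizes, then $F_i(x_i(t))\to0$ for each $i$, and A2 holds.
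\end{lemma}

\begin{remark}
The convergence is not required to be uniform over the pairs. On an infinite graph such as $\mathbb Z$, uniform convergence already fails for $F_i\equiv0$.
\end{remark}

One example will be used repeatedly. In the {\it network pinned at $o$}, we take $F_o(y)=\mu|y|^2/2$ with $\mu>0$, and all other $F_i$ are zero. Every node starts at the same nonzero vector $y^0$. Then $x_i(t)=\chi_i(t)y^0$, where $\dot\chi=\Delta_t\chi-\mu\chi_oe_o$. Lemma~\ref{lem:comp} gives
\begin{equation}\label{eq:pin}
0\le\chi\le1,\qquad \chi_o(t)\ge1-\mu\int_0^tP_{oo}(t,s)\,ds .
\end{equation}
By Lemma~\ref{lem:nec}, this solution can synchronize only if $\chi_i(t)\to0$ for every $i$.

\section{Fixed Undirected Graphs -- Sharp Rates}

In this section the graph is fixed, undirected and connected. We prove the rate and its sharpness, and then consider approximate synchronization and constrained states. For $i\ne j$ and $t>0$, put
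$$
\rho_t(i,j)=\frac{r(i,j)}{L_t(i)} .
$$

\subsection{Exact Synchronization}

The main result is the following.

\begin{theorem}\label{thm:upper}
Let A1 and A2 hold, and let $|x_k(0)-z|\le R$ for all $k$. Then for all $i\ne j$ and $t>0$, with $\rho=\rho_t(i,j)$,
\begin{align}
F_i(x_i(t))&\le\frac{R^2}{2L_t(i)},\label{eq:cost}\\
|x_i(t)-x_j(t)|&\le R\min\{2,\sqrt\rho+\rho\}\le2R\min\{1,\sqrt\rho\}.\label{eq:dis}
\end{align}
\end{theorem}

The proof rests on two lemmas, in which $z=0$. Define the energy
$$
\Phi(y)=\sum_kF_k(y_k)+\tfrac12\mathcal E(y)\in[0,\infty].
$$
On a finite graph, (\ref{eq:sys}) reads $\dot x=-\nabla\Phi(x)$. The first lemma bounds the energy that a force at one node can leave in the network.

\begin{lemma}\label{lem:energy}
Let $\mathrm V$ be finite, and let the $F_k$ be smooth and convex with $F_k\ge F_k(0)=0$. Suppose that
$$
\dot y=-\nabla\Phi(y)+e_ih(s),\qquad y(0)=0,
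$$
where $h:[0,t]\to\mathbb R^m$ is continuous. Then
$$
\Phi(y(t))\le\frac12\int_0^t|h(s)|^2\,p_{t-s}(i,i)\,ds .
$$
\end{lemma}

{\it Proof.} Let $S_\tau$ be the flow of $-\nabla\Phi$. It is smooth and is defined for all $\tau\ge0$. At time $s$ we switch off the force and let the network relax for half of the remaining time:
$$
\xi(s)=S_\tau(y(s)),\qquad \tau=\frac{t-s}2 .
$$
Thus $\xi(0)=0$ and $\xi(t)=y(t)$. A flow preserves its own vector field, so $DS_\tau(y)\nabla\Phi(y)=\nabla\Phi(S_\tau(y))$. The chain rule gives
$$
\dot\xi=\tfrac12\nabla\Phi(\xi)+DS_\tau(y)\dot y=-\tfrac12\nabla\Phi(\xi)+b,\qquad b=DS_\tau(y)(e_ih).
$$
Taking difference quotients in Lemma~\ref{lem:well}(i), we find $|b_k|\le p_\tau(k,i)|h|$. Since $p_\tau$ is symmetric,
$$
\|b\|^2\le|h|^2\sum_kp_\tau(k,i)^2=|h|^2p_{t-s}(i,i).
$$
Finally,
$$
\frac d{ds}\Phi(\xi)=-\tfrac12\|\nabla\Phi(\xi)\|^2+\langle\nabla\Phi(\xi),b\rangle\le\tfrac12\|b\|^2 .
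$$
Integration over $[0,t]$ proves the lemma. \hfill$\square$

\medskip
The second lemma says that, near node $i$, the state $x(t)$ is close to a configuration of small {\it total} energy.

\begin{lemma}\label{lem:shadow}
Under the assumptions of Theorem~\ref{thm:upper}, fix $i$ and $t>0$, and put $L=L_t(i)$. There is $y:\mathrm V\to\mathbb R^m$ with
\begin{equation}\label{eq:shadow}
\Phi(y)\le\frac{R^2}{2L},\qquad |x_k(t)-y_k|\le R\Big(1-\frac{g_t(k)}L\Big)\quad\text{for all } k .
\end{equation}
\end{lemma}

{\it Proof.} {\it Step 1.} Suppose first that $\mathrm V$ is finite and the $F_k$ are smooth. Fix $\varepsilon>0$, and let $y(s)$ solve the equation of Lemma~\ref{lem:energy} with the feedback
$$
h=\frac RL\cdot\frac{x_i-y_i}{\max\{\varepsilon,|x_i-y_i|\}} .
$$
The force is bounded and $\langle\nabla\Phi(y),y\rangle\ge0$, so $y$ exists on $[0,t]$. As $|h|\le R/L$, Lemma~\ref{lem:energy} gives $\Phi(y(t))\le R^2/(2L)$.

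Put $w=|x-y|$. Wherever $w_k>\varepsilon$, the monotonicity of $\nabla F_k$ and the Cauchy--Schwarz inequality give
$$
\dot w_k\le(\Delta w)_k-\frac RL\,e_i(k).
$$
Let $u(s)=R(1-g_s/L)$. By (\ref{eq:green}), $\dot u=\Delta u-(R/L)e_i$ and $u(0)=R\ge w(0)$. By Lemma~\ref{lem:green}(i), $g_s\le L_s(i)\le L$, so $u\ge0$ on $[0,t]$. Hence $w_k>\varepsilon$ wherever $w_k-u_k-\varepsilon>0$. Lemma~\ref{lem:comp}(i), applied to $w-u-\varepsilon$, gives $w\le u+\varepsilon$. So $y(t)$ satisfies (\ref{eq:shadow}) with $\varepsilon$ added to the second bound.

{\it Step 2.} In general, choose finite connected sets $\mathrm V_n\ni i$ that increase to $\mathrm V$. Mollify $F_k$ at scale $1/n$ and subtract the tangent affine function at $0$. The result $F_k^n$ is smooth, convex and nonnegative, and it vanishes at $0$. Since $F_k(0)=0$ and $\nabla F_k(0)=0$, we have $F_k^n\to F_k$ in $C^1$ on bounded sets.

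Apply Step 1 on $\mathrm V_n$ with $\varepsilon=1/n$, and call the resulting configuration $y^n$. By Lemma~\ref{lem:well}(iii), the truncated solutions converge to $x$. The same lemma with $F_k\equiv0$ shows that the truncated functions $g_t$ converge to $g_t$ at each node. Since $|y_k^n|\le2R+1$, a subsequence of $y^n$ converges at each node. The limit satisfies the second bound in (\ref{eq:shadow}), and it satisfies the first by Fatou's lemma. \hfill$\square$

\medskip
{\it Proof of Theorem~\ref{thm:upper}.} Take $y$ from Lemma~\ref{lem:shadow}. Since $g_t(i)=L$, we have $y_i=x_i(t)$, and (\ref{eq:cost}) follows from $F_i(y_i)\le\Phi(y)$. Next,
$$
|y_i-y_j|^2\le r(i,j)\mathcal E(y)\le2r(i,j)\Phi(y)\le R^2\rho .
$$
Lemma~\ref{lem:green}(i) and (\ref{eq:shadow}) give $|x_j(t)-y_j|\le R\rho$. Together with $|x(t)|\le R$, these bounds prove (\ref{eq:dis}). \hfill$\square$

\subsection{Sharpness}

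Both estimates are attained up to absolute constants, on every graph and at every time, by linear self-dynamics. The second example uses slowly turning lines, a device known from the study of products of projections \cite{kopecka}. Here the angles are electrical voltages.

\begin{theorem}\label{thm:lower}
Fix $i\ne j$, $t>0$ and $R>0$. In each of the following cases there are convex quadratic functions, all minimized at $0$, and initial states with $|x(0)|\le R$, for which the stated bound holds for all $s\in[0,t]$.

(i) For $m\ge1$: $F_i(x_i(s))\ge\dfrac{2R^2}{27L_t(i)}$.

(ii) For $m\ge2$: $|x_i(s)-x_j(s)|\ge\dfrac R3\min\{1,\sqrt{\rho_t(i,j)}\}$.
\end{theorem}

{\it Proof.} Write $L=L_t(i)$ and $\rho=\rho_t(i,j)$. For (i), take the network pinned at $i$ with $\mu=1/(3L)$ and $|y^0|=R$. By (\ref{eq:pin}), $\chi_i(s)\ge2/3$, which gives the bound.

For (ii), work in a plane of $\mathbb R^m$. Put $\delta=\sqrt{\min\{1,\rho\}/3}$, and choose $\theta$ with $\theta_i=0$, $\theta_j=\delta$ and $\mathcal E(\theta)=\delta^2/r(i,j)$. Let $n_k=(\cos\theta_k,\sin\theta_k)$, and let $n_k^\perp$ be its rotation by a right angle. Take
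$$
F_k(y)=\frac M2\langle y,n_k^\perp\rangle^2,\qquad x_k(0)=Rn_k ,
$$
and write $x_k=\xi_kn_k+\zeta_kn_k^\perp$. Since $|\Delta x|\le2d^*R$ and $\zeta_k(0)=0$, we have $|\zeta_k|\le\varepsilon:=2d^*R/M$. Put
$$
q_k=\frac12\sum_la_{kl}(\theta_k-\theta_l)^2,\qquad\text{so that}\qquad\sum_kq_k=\mathcal E(\theta).
$$
Using $\xi_l\le R$ and $1-\cos\beta\le\beta^2/2$, we get
$$
\dot\xi_k\ge\sum_la_{kl}\big(\xi_l\cos(\theta_k-\theta_l)-\xi_k\big)-d^*\varepsilon\ge(\Delta\xi)_k-Rq_k-d^*\varepsilon .
$$
Lemma~\ref{lem:comp}(ii) and $g_s\le L$ now give
$$
\xi_i(s)\ge R-R\sum_kg_s(k)q_k-td^*\varepsilon\ge R\Big(1-\frac{\delta^2}\rho\Big)-td^*\varepsilon\ge\frac{2R}3-td^*\varepsilon .
$$
Projecting on $n_j^\perp$, we find $|x_i-x_j|\ge\xi_i\sin\delta-2\varepsilon$. Since $\delta^2\le1/3$,
$$
\frac23\sin\delta\ge\frac23\cdot\frac{17}{18}\,\delta>\frac13\min\{1,\sqrt\rho\}.
$$
The claim follows for large $M$. \hfill$\square$

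\medskip
Let $D_t(i,j)$ be the supremum of $|x_i(t)-x_j(t)|$ over all functions satisfying A1 and A2 and all initial states within distance $1$ of a common minimizer.

\begin{corollary}\label{cor:law}
For $m\ge2$, $i\ne j$ and $t>0$,
$$
\tfrac13\min\{1,\sqrt{\rho_t(i,j)}\}\le D_t(i,j)\le2\min\{1,\sqrt{\rho_t(i,j)}\}.
$$
If the graph has $N$ nodes, $2\le N<\infty$, and $r^*=\max_{i,j}r(i,j)$, then
$$
\tfrac15\min\{1,\sqrt{Nr^*/t}\}\le\max_{i,j}D_t(i,j)\le2\min\{1,\sqrt{Nr^*/t}\}.
$$
\end{corollary}

{\it Proof.} The first statement combines Theorems~\ref{thm:upper} and \ref{thm:lower}. Summing the second inequality of Lemma~\ref{lem:green}(i) over $j$ and using (\ref{eq:green}) gives $t/N\le L_t(i)\le t/N+r^*$. Hence $\rho_t\le Nr^*/t$ for every pair, and $\rho_t\ge\frac12\min\{1,Nr^*/t\}$ for a pair with resistance $r^*$. \hfill$\square$

\begin{remark}
Take unit weights, adjacent nodes, $m\ge2$ and $t\ge2$. On $\mathbb Z^d$, the return probability $p_s(i,i)$ is of order $(1+s)^{-d/2}$. So $D_t(i,j)$ is of exact order
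$$
t^{-1/4}\quad(d=1),\qquad(\log t)^{-1/2}\quad(d=2),\qquad1\quad(d\ge3).
$$
The first two upper bounds hold on cycles and on two-dimensional tori, uniformly in their size, because passing to a quotient increases $p_s(i,i)$. On a graph with spectral gap $\lambda_2$, we have $L_t(i)\le t/N+1/\lambda_2$. Neighbors in a bounded-degree expander may therefore stay apart for a time of order $N$, while neighbors on a ring reach any given accuracy in a time independent of $N$. These are worst-case statements, and the extremal functions depend on $t$.
\end{remark}

\subsection{Approximate Synchronization}

We now drop A2 and restore the gain $K$. For finite graphs, approximate synchronization under strong coupling is Theorem 2 of \cite{spj}. We use the following uniform bounds.

\medskip
\noindent{\bf[A3]} There are $R$ and $M$ such that (\ref{eq:inward}) holds and $|\nabla F_i(y)|\le M$ for all $i$ and all $|y|\le R$.

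\begin{theorem}\label{thm:approx}
The following are equivalent.

(a) For all functions satisfying A1 and A3, all $i,j$ and all $\epsilon>0$, there is $K_\epsilon$ such that
$\limsup_{t\to\infty}|x_i(t)-x_j(t)|\le\epsilon$ whenever $K\ge K_\epsilon$ and $|x(0)|\le R$.

(b) The graph has the Liouville property.
\end{theorem}

{\it Proof.} (Necessity of (b)) Let $\theta$ be bounded and nonconstant with $\Delta\theta=0$, and let $n$ be a unit vector. The functions $F_i(y)=|y-\theta_in|^2/2$ satisfy A3 with $R=\sup|\theta|$. The state $x_i=\theta_in$ is an equilibrium for every $K$, so (a) fails.

(Sufficiency) Put $\omega(t)=\sum_k|p_t(i,k)-p_t(j,k)|$. It is classical that (b) implies $\omega(t)\to0$ \cite{derriennic}, and we recall the reason. We have $p_t=\sum_l\pi_l(t)(I+\Delta/d^*)^l$, where $\pi(t)$ is the Poisson law with mean $d^*t$. Moreover,
$$
\sum_l|\dot\pi_l(t)|=\sum_l\pi_l(t)\,|l/t-d^*|\le\sqrt{d^*/t}.
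$$
Write $\omega(t)=\theta_i^t-\theta_j^t$, where $\theta^t=p_t\varphi^t$ and $|\varphi^t|\le1$. Then $|\Delta\theta^t|\le\sqrt{d^*/t}$. Every nodewise limit point of $\theta^t$ is therefore constant by (b), and $\omega(t)\to0$.

By Lemma~\ref{lem:well}(ii), $|x|\le R$. Variation of constants on $[t-s,t]$ gives
$$
|x_i(t)-x_j(t)|\le R\,\omega(Ks)+2Ms\qquad(t\ge s).
$$
Taking $s=K^{-1/2}$ proves (a). \hfill$\square$

\subsection{Constrained States}

The method also applies in discrete time, where it accommodates constraints directly. Let $F_k:\mathbb R^m\to[0,\infty]$ be convex and lower semicontinuous, with $F_k(z)=0$ for all $k$. Assume $d^*\le1/2$, so that $W=I+\Delta$ is symmetric, stochastic and positive semidefinite. Consider
\begin{equation}\label{eq:prox}
x^{n+1}=J(x^n),\qquad J(x)_k=\arg\min_v\big\{F_k(v)+\tfrac12|v-(Wx)_k|^2\big\}.
\end{equation}
For indicators of closed convex sets this is the projected consensus algorithm \cite{nop}. For $i\ne j$ and an integer $t\ge1$, put $\hat g=\sum_{n=0}^{t-1}W^ne_i$, $\hat L=\hat g(i)$ and $\hat\rho=r(i,j)/\hat L$.

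\begin{theorem}\label{thm:prox}
In this setting, if $|x_k^0-z|\le R$ for all $k$, then
$$
|x_i^t-x_j^t|\le4R\min\{1,\sqrt{\hat\rho}\}.
$$
For $m\ge2$ there are indicators of lines through $z$, and such initial states, with $|x_i^t-x_j^t|\ge\frac R3\min\{1,\sqrt{\hat\rho}\}$.
\end{theorem}

{\it Proof.} Take $z=0$. Proximal maps are nonexpansive, so $|J(x)-J(x')|\le W|x-x'|$. Also $J(0)=0$, and hence $|x^n|\le R$. If $y$ has finite support, so does $J(y)$, and $J(y)$ minimizes $v\mapsto\Phi(v)+\frac12\langle v-y,W(v-y)\rangle$ over finitely supported $v$. Since $0\preceq W\preceq I$,
\begin{equation}\label{eq:step}
\Phi(J(y))\le\Phi(v)+\tfrac12\|y-v\|^2 .
\end{equation}

Put $\beta=R/\hat L$, $y^0=0$ and $y^{n+1}=J(y^n+e_ih_n)$. Here $h_n$ moves $y_i^n$ toward $x_i^n$ by the distance $\min\{\beta,|x_i^n-y_i^n|\}$. Let $u^n=R-\beta\sum_{l=1}^nW^le_i$. We have $u_i^n\ge\beta$ for $n<t$, and $u^{n+1}=W(u^n-\beta e_i)$. Induction gives $|x^n-y^n|\le u^n$ for $n\le t$. Lemma~\ref{lem:green}(i) applies to $\hat g$, and $r(i,j)\ge1/\mathcal E(e_i)\ge1$. Therefore
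$$
|x_i^t-y_i^t|\le\beta\le R\hat\rho,\qquad|x_j^t-y_j^t|\le\beta(\hat L-\hat g(j))\le R\hat\rho .
$$

Set $\xi^k=J^k(y^{t-2k})$ for $0\le k\le t/2$. If $n=t-2k-2\ge0$, then
$$
\xi^k=J(\xi'),\qquad\xi'=J^k\big(J(y^n+e_ih_n)+e_ih_{n+1}\big),\qquad\xi^{k+1}=J^k(J(y^n)).
$$
Thus $|\xi'-\xi^{k+1}|\le\beta(W^k+W^{k+1})e_i$. By (\ref{eq:step}) and $(W^{2k+2})_{ii}\le(W^{2k})_{ii}$,
$$
\Phi(\xi^k)\le\Phi(\xi^{k+1})+\beta^2\big((W^{2k})_{ii}+(W^{2k+1})_{ii}\big).
$$
If $t=2k$, then $\xi^k=0$. If $t=2k+1$, then $\xi^k=J(J^k(e_ih_0))$, and (\ref{eq:step}) with $v=0$ gives $\Phi(\xi^k)\le\beta^2(W^{2k})_{ii}$. Summing, we get $\Phi(y^t)\le\beta^2\hat L=R^2/\hat L$ in both cases. Hence $|x_i^t-x_j^t|\le R\min\{2,\sqrt{2\hat\rho}+2\hat\rho\}$, which proves the upper bound.

For the lower bound, use the lines $\mathbb Rn_k$ and the initial states from Theorem~\ref{thm:lower}(ii), with $\hat\rho$ in place of $\rho$. Then $x_k^l=\lambda_k^ln_k$ with $\lambda^{l+1}\ge W\lambda^l-Rq$. So $\lambda_i^t\ge R-R\sum_k\hat g(k)q_k\ge2R/3$, and $|x_i^t-x_j^t|\ge\frac23R\sin\delta$. \hfill$\square$

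\section{Directed and Time-varying Graphs -- The Recurrence Criterion}

Theorem~\ref{thm:upper} and (\ref{eq:pin}) show that a fixed connected undirected graph is synchronizing exactly when it is recurrent. This section examines how far the criterion extends. It holds for directed graphs and for periodic switching.

\begin{theorem}\label{thm:periodic}
Let the weights be $T$-periodic, and let the digraph formed by the arcs $(j,i)$ with $\int_0^Ta_{ij}>0$ be strongly connected. The graph is synchronizing if and only if the Markov chain with transition matrix $Q=P(T,0)$ is recurrent. In that case, under A1, a solution with $\sup_{i,t}|x_i(t)|<\infty$ synchronizes if and only if A2 holds, and then $\operatorname{dist}(x_i(t),Z)\to0$ for every $i$.
\end{theorem}

For undirected switching we can allow nonperiodic signals, and the criterion involves only a fixed graph.

\medskip
\noindent{\bf[A4]} The weights are symmetric. There are constants $\alpha,T>0$ and a connected, locally finite, undirected {\it reference graph} with weights $c_{ij}$, $\sum_jc_{ij}\le d^*$, such that
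$$
a_{ij}(t)\le c_{ij},\qquad\int_t^{t+T}a_{ij}\ge\alpha Tc_{ij}\qquad\text{for all } i,j,t .
$$

Under A4, the symbols $\mathcal E$, $r$, $g_t$, $L_t$ and $\rho_t$ refer to the reference graph. The Dirichlet form with weights $a_{ij}(s)$ is written $\mathcal E_s$.

\begin{theorem}\label{thm:mean}
Let A4 hold. The time-varying graph is synchronizing in mean if and only if the reference graph is recurrent. Moreover, let A1 and A2 hold and $|x_k(0)-z|\le R$ for all $k$. Then for $i\ne j$ and $t\ge2T$,
\begin{equation}\label{eq:mean}
\frac1t\int_T^t|x_i(s)-x_j(s)|^2ds\le CR^2\min\{1,\rho_t(i,j)\},
\end{equation}
where $C$ depends only on $\alpha$ and $d^*T$.
\end{theorem}

For $m\ge2$, Theorem~\ref{thm:lower}(ii) shows that the order in (\ref{eq:mean}) is attained by the constant weights $a_{ij}=c_{ij}$. The time average is needed, even when the graph is connected at every instant.

\begin{theorem}\label{thm:counter}
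There are a recurrent reference graph and piecewise constant symmetric weights, with dwell time at least $1$ and $c_{ij}/100\le a_{ij}(t)\le c_{ij}$, such that the time-varying graph is not synchronizing.
\end{theorem}

Changing conductances are known to be able to make a discrete-time walk transient on a recurrent graph \cite{amir}. Here the jump rates are symmetric, so that counting measure is invariant at all times.

We state two lemmas and then prove the three theorems.

\subsection{Preliminary Lemmas}

The first lemma passes from the switching weights to the reference weights. Its proof is in Appendix D.

\begin{lemma}\label{lem:window}
Under A4, every trajectory $y$ on a bounded interval $I$ of length at least $T$ satisfies
$$
\int_I\mathcal E(y)\,ds\le\frac4\alpha\int_I\mathcal E_s(y)\,ds+8d^*T^2\int_I\|\dot y\|^2ds .
$$
\end{lemma}

The second lemma provides barriers for Theorem~\ref{thm:counter}. Consider the {\it sites} $v=(v_1,v_2)$ with nonnegative integer coordinates. Two sites are adjacent if their difference is $\pm(1,0)$, $\pm(0,1)$ or $\pm(1,-1)$. Put
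$$
o=(0,0),\qquad n(v)=\max\{v_1,v_2\},\qquad\ell(v)=|v_1-v_2| .
$$
The sites with a given pair $(n,\ell)$ form a class of one or two elements. List the classes as $\Gamma_0=\{o\},\Gamma_1,\Gamma_2,\dots$, by increasing $n$ and, for equal $n$, by decreasing $\ell$.

For $\nu\ge1$, define conductances $\kappa^\nu$ as follows. If $\Gamma_\nu$ has parameters $(n,\ell)$ with $\ell\ge1$, then the edge from $(n,n-\ell)$ to $(n,n-\ell+1)$ and its mirror image in the diagonal have conductance $100$. All other edges have conductance $1$. If $\ell=0$, all edges have conductance $1$. For $v\ne o$ put
$$
\psi(v)=\frac{\ell(v)^2+6}{n(v)^2}+\gamma_{n(v)},\qquad\gamma_n=\sum_{k>n}\frac6{k^2}.
$$
The following lemma is proved in Appendix E.

\begin{lemma}\label{lem:barrier}
For each $\nu\ge1$ there is a function $U\ge0$ on the sites such that $U(o)\ge1$, $U=\psi$ on $\bigcup_{\nu'\ge\nu}\Gamma_{\nu'}$, and
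$$
\sum_w\kappa^\nu_{vw}\big(U(w)-U(v)\big)\le0\qquad\text{for } v\in\Gamma_1\cup\dots\cup\Gamma_\nu .
$$
\end{lemma}

\subsection{Proofs of Statements}

\subsubsection{Proof of Theorem \ref{thm:periodic}}

By (\ref{eq:pos}), $Q$ is irreducible and aperiodic. Fix a node $o$, and extend the weights periodically to negative times.

(Necessity) Let $Q$ be transient. For $s\in[lT,(l+1)T]$ and $l<n$, (\ref{eq:pos}) gives $(Q^{n-l})_{oo}\ge e^{-d^*T}P_{oo}(nT,s)$. Hence $\int_0^{nT}P_{oo}(nT,s)\,ds$ is bounded in $n$. For small $\mu$, (\ref{eq:pin}) gives $\chi_o(nT)\ge1/2$ for all $n$. So the pinned network does not synchronize.

(Sufficiency) Let $Q$ be recurrent, and let A1 and A2 hold with $z=0$. Each $x_k$ is bounded and Lipschitz. Every sequence of integers tending to infinity therefore has a subsequence along which $x(nT+\cdot)$ converges at each node, locally uniformly on $\mathbb R$. We call the limit $\bar x$ a {\it limit solution}. It solves (\ref{eq:sys}) on $\mathbb R$, and $|\bar x|\le R$.

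{\it Step 1.} Fix $\varepsilon>0$, and put $u_k=\operatorname{dist}(x_k,Z)^2+\varepsilon|x_k|^2$. By Section~2.3,
\begin{equation}\label{eq:diss}
\dot u_k\le(\Delta_tu)_k-\varepsilon E_k,\qquad E_k=\sum_la_{kl}(t)|x_l-x_k|^2+2F_k(x_k).
\end{equation}
In particular $u(nT)\le Qu((n-1)T)$. Let $H$ be the hitting time of $o$ for the chain $Q$ started at $k$. It is finite almost surely. Iterating the last inequality until time $H$ gives
$$
u_k(nT)\le\sum_{l=0}^n\Pr(H=l)\,u_o((n-l)T)+\Pr(H>n)\sup u .
$$
Hence $\limsup_nu_k(nT)\le\beta:=\limsup_nu_o(nT)$ for every $k$.

{\it Step 2.} Choose a limit solution for which the corresponding function $\bar u$ has $\bar u_o(0)=\beta$. By Step 1, $\bar u(-nT)\le\beta$ for all $n$. Apply Lemma~\ref{lem:comp}(ii) to (\ref{eq:diss}) on $[-nT,0]$, keeping the dissipation at a single node $k$:
$$
\beta\le\beta-\varepsilon\int_{-nT}^0P_{ok}(0,s)\bar E_k(s)\,ds .
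$$
By irreducibility and (\ref{eq:pos}), there is $s_k\le0$ such that $P_{ok}(0,s)>0$ for all $s\le s_k$. We may take $s_o=0$. Thus $\bar E_k=0$ almost everywhere on $(-\infty,s_k]$.

On this interval both terms on the right of (\ref{eq:sys}) vanish at node $k$, so $\bar x_k$ is a constant minimizer of $F_k$. The constants of $k$ and $l$ agree whenever $\int_0^Ta_{kl}>0$. By strong connectivity they all agree, and so $\bar x_o(0)\in Z$. Hence $\beta\le\varepsilon R^2$. Since $\varepsilon$ was arbitrary, Step 1 gives $\operatorname{dist}(x_k(nT),Z)\to0$ for every $k$.

{\it Step 3.} Let $\bar x$ be any limit solution. By Step 2, $\bar x_k(nT)\in Z$ for all $k$ and all integers $n$. The linear flow from such a state remains in the closed convex set $Z$, where all gradients vanish. By uniqueness, $\bar x$ follows the linear flow. In particular $\bar x(0)=Q^n\bar x(-nT)$.

Orey's theorem \cite{orey} states that an irreducible, aperiodic, recurrent chain on a countable set satisfies $\sum_k|(Q^n)_{ik}-(Q^n)_{jk}|\to0$ for all $i,j$. So all $\bar x_k(0)$ are equal to one point of $Z$, and they remain there on $[0,T]$. This holds for every limit solution. Hence $x$ synchronizes and $\operatorname{dist}(x_k(t),Z)\to0$.

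The remaining assertion is Lemma~\ref{lem:nec}. \hfill$\square$

\subsubsection{Proof of Theorem \ref{thm:mean}}

We first prove (\ref{eq:mean}) by a Caccioppoli-type estimate. Take $z=0$, fix $t$, and put $L=L_t(i)$, $\eta=g_t/L$ and $y_k(s)=\eta_kx_k(s)$. By (\ref{eq:green}) and Lemma~\ref{lem:green}(i),
$$
0\le\eta\le\eta_i=1,\qquad\mathcal E(\eta)\le\frac1L,\qquad\sum_k\eta_k^2\le\frac tL .
$$
We use the identity
$$
\langle x_k-x_l,\eta_k^2x_k-\eta_l^2x_l\rangle=|y_k-y_l|^2-(\eta_k-\eta_l)^2\langle x_k,x_l\rangle .
$$
Take the inner product of (\ref{eq:sys}) with $\eta_k^2x_k$, integrate, use (\ref{eq:convex}), and sum over $k$. The coupling terms converge absolutely, and we obtain
\begin{equation}\label{eq:cacc}
\int_0^t\Big(\sum_k\eta_k^2F_k(x_k)+\mathcal E_s(y)\Big)ds\le\frac{R^2t}{2L}+\frac{R^2t}L=:B .
\end{equation}

Next we bound the velocity. With $v=\Delta_sx$,
$$
\frac d{ds}F_k(x_k)=\langle v_k-\dot x_k,\dot x_k\rangle\le\tfrac12|v_k|^2-\tfrac12|\dot x_k|^2 .
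$$
Since $\eta_k|x_k-x_l|\le|y_k-y_l|+R|\eta_k-\eta_l|$, the Cauchy--Schwarz inequality gives
$$
\sum_k\eta_k^2|v_k|^2\le4d^*\big(\mathcal E_s(y)+R^2/L\big).
$$
By (\ref{eq:cacc}), there is $s_0\in[0,T]$ with $\sum_k\eta_k^2F_k(x_k(s_0))\le B/T$. Integrating from $s_0$, we find
$$
\int_T^t\|\dot y\|^2ds\le(2/T+8d^*)B .
$$
Lemma~\ref{lem:window} now gives $\int_T^t\mathcal E(y)\le C_1B$, where $C_1=4/\alpha+16d^*T+64(d^*T)^2$. Finally,
$$
|x_i-x_j|^2\le2|y_i-y_j|^2+2R^2(\eta_i-\eta_j)^2\le2r(i,j)\big(\mathcal E(y)+R^2/L\big).
$$
Together with $|x_i-x_j|\le2R$, this proves (\ref{eq:mean}) with $C=3C_1+4$. If the reference graph is recurrent, then $\rho_t\to0$, and synchronization in mean follows.

Conversely, let the reference graph be transient, and fix $o$. Let $u(t)=\int_0^tP(t,s)e_o\,ds$. This function is nonnegative, has total mass $t$, and solves $\dot u=\Delta_tu+e_o$. Hence
$$
\int_0^t\mathcal E_s(u)\le\int_0^tu_o,\qquad\|\dot u\|^2\le4d^*\mathcal E_s(u)+2 .
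$$
By Lemmas~\ref{lem:green}(ii) and \ref{lem:window}, there is a constant $C_2$ such that, for all $t\ge T$,
$$
\Big(\frac1t\int_0^tu_o\Big)^2\le\frac1t\int_0^tu_o^2\le C_2\Big(\frac1t\int_0^tu_o+1\Big).
$$
So $t^{-1}\int_0^tu_o\le C_2+1$. Take the network pinned at $o$ with $\mu=1/(2C_2+2)$. By (\ref{eq:pin}), $\int_0^t\chi_o\ge t/2$.Integrating the equation of node $o$ gives
$$
\int_0^t\sum_ja_{oj}(s)(\chi_j-\chi_o)\,ds\ge\frac{\mu t}2-1 .
$$
The sum has finitely many terms with bounded coefficients. Synchronization in mean would make the left side $o(t)$, so it fails. \hfill$\square$

\subsubsection{Proof of Theorem \ref{thm:counter}}

{\it Step 1: the graph.} Replace each site $v\in\Gamma_\nu$ by a cluster of $M_v=M_\nu$ nodes. We take $M_0=M_1=1$ and choose the other sizes below. If $v$ and $w$ are adjacent, join every node of $v$ to every node of $w$. Such an edge has reference weight $100/(M_vM_w)$. In {\it mode $\nu$} it has weight $\kappa^\nu_{vw}/(M_vM_w)$. The graph is locally finite, and its weighted degrees are at most $600$.

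Consider the function that equals $\big(1-\log(1+n(v))/\log A\big)^+$ on the cluster of $v$. It has finite support and equals $1$ at $o$. There are $O(n+1)$ pairs of adjacent sites between layers $n$ and $n+1$, so its energy is $O(1/\log A)$ for any cluster sizes. Letting $A\to\infty$ in Lemma~\ref{lem:green}(ii), we see that the reference graph is recurrent.

Take the network pinned at $o$ with $\mu=1$, and put $u=1-\chi$. By uniqueness, $u$ is constant on clusters. We have $0\le u\le1$ and $u(0)=0$. In mode $\nu$,
\begin{equation}\label{eq:lump}
M_v\dot u(v)=\sum_w\kappa^\nu_{vw}\big(u(w)-u(v)\big)\qquad(v\ne o).
\end{equation}
In particular $|\dot u(v)|\le600/M_v$ for $v\ne o$ in every mode.

{\it Step 2: the switching.} Put $\varepsilon_\nu=2^{-\nu}/10$ and $\Omega_\nu=\Gamma_1\cup\dots\cup\Gamma_\nu$. Suppose that $M_1,\dots,M_\nu$ have been chosen. Consider (\ref{eq:lump}) on the finite set $\Omega_\nu$, with initial value $1$ and with value $0$ outside $\Omega_\nu$. Its solution tends to zero and does not depend on the later cluster sizes. Choose $\tau_\nu\ge1$ such that this solution is at most $\varepsilon_\nu$ at time $\tau_\nu$. Then choose an integer
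\begin{equation}\label{eq:mass}
M_{\nu+1}\ge600\,\nu\,(\tau_1+\dots+\tau_\nu)/\varepsilon_{\nu+1}.
\end{equation}
The signal consists of rounds $k=1,2,\dots$. Round $k$ runs the modes $k,k-1,\dots,1$ for the times $\tau_k,\tau_{k-1},\dots,\tau_1$.

{\it Step 3: the estimate.} Fix a round $k$. We claim that for every $\nu\ge1$,
\begin{equation}\label{eq:claim}
u\le\psi+2\sum_{\nu'\ge\nu}\varepsilon_{\nu'}\qquad\text{on }\Gamma_\nu .
\end{equation}
For $\nu>k$ this is claimed throughout the round. For $\nu\le k$ it is claimed from the end of mode $\nu$ to the end of the round.

The first $k$ rounds last at most $k(\tau_1+\dots+\tau_k)$. For $\nu>k$, (\ref{eq:mass}) therefore gives $u\le\varepsilon_\nu$ on $\Gamma_\nu$, which proves the claim in this case.

For $\nu\le k$ we use downward induction. Let $U$ be the barrier of Lemma~\ref{lem:barrier}. During mode $\nu$, the function $u-U-2\sum_{\nu'>\nu}\varepsilon_{\nu'}$ is a subsolution of (\ref{eq:lump}) on $\Omega_\nu$, and it is at most $1$. It is nonpositive at $o$ because $U(o)\ge1$. It is nonpositive on the later classes by the induction hypothesis. By comparison and the choice of $\tau_\nu$, it is at most $\varepsilon_\nu$ on $\Omega_\nu$ at the end of the mode. The rest of the round lasts $\tau_1+\dots+\tau_{\nu-1}$, and by (\ref{eq:mass}) it changes $u$ on $\Gamma_\nu$ by at most $\varepsilon_\nu$. Since $U=\psi$ on $\Gamma_\nu$, (\ref{eq:claim}) follows.

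At $v=(30,30)$ we have $\psi(v)\le6/900+6/30<3/10$. Hence $u(v)\le1/2$, that is $\chi(v)\ge1/2$, at the end of every round. The pinned network does not synchronize. \hfill$\square$

\section{Conclusions}

For convex self-dynamics with a common minimizer on a fixed connected undirected graph, we determined the worst-case cost of each node up to an absolute constant. In state dimension at least two, we did the same for the disagreement of each pair. These quantities depend on the graph only through local time and effective resistance. Recurrence is the exact condition for guaranteed synchronization on periodic, jointly strongly connected digraphs. Under the persistent undirected switching of A4, it is the exact condition for synchronization in mean, but it does not guarantee the ordinary limit. We have not determined the sharp disagreement rate for scalar states, rates on directed graphs, or a criterion for nonperiodic directed switching on infinite graphs.

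\section*{Appendix}
\appendix

\section{Proof of Lemma \ref{lem:comp}}

Put $\beta(\sigma)=\sup_iu_i(\sigma)^+$. Where $u_i>0$ we have $\dot u_i\le d^*\beta$. Hence $\beta(\sigma)\le d^*\int_s^\sigma\beta$, and Gr\"onwall's inequality gives (i). In (ii), the right side solves $\dot v=\Delta_\sigma v+b$ with $v(s)=u(s)$. Apply (i) to $u-v$. \hfill$\square$

\section{Proof of Lemma \ref{lem:green}}

For $\lambda\ge0$ let $\theta=(g-\lambda)^+$. Comparing the contributions of each edge gives
$$
\mathcal E(\theta)\le\mathcal E(\theta,g)=-\sum_k\theta_k(\Delta g)_k\le\theta_i .
$$
With $\lambda=0$ this is $\mathcal E(g)\le g(i)$. With $\lambda=g(i)$ it shows that $\theta$ is constant, and hence zero. So $g\le g(i)$. With $\lambda=g(j)$ it gives $\theta_i^2\le r(i,j)\mathcal E(\theta)\le r(i,j)\theta_i$, where $\theta_i=g(i)-g(j)$. This proves (i).

For (ii), equation (\ref{eq:green}) and part (i) give
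$$
\Big|\theta_i-\sum_k\theta_kp_t(k,i)\Big|=|\mathcal E(\theta,g_t)|\le\sqrt{L_t(i)\,\mathcal E(\theta)} .
$$
By transience, $\|p_t(\cdot,i)\|^2=p_{2t}(i,i)$ tends to zero along a sequence of times. Pass to the limit along this sequence. \hfill$\square$

\section{Proofs of Lemmas \ref{lem:well} and \ref{lem:nec}}

For two solutions put $w=|x-x'|$. Where $w_i>0$, monotonicity of $\nabla F_i$ gives $\dot w_i\le(\Delta_tw)_i$. Almost everywhere on $\{w_i=0\}$, we have $\dot w_i=0\le(\Delta_tw)_i$. Lemma~\ref{lem:comp}(ii) gives Lemma~\ref{lem:well}(i), and uniqueness follows.

Under (\ref{eq:inward}), Lemma~\ref{lem:comp}(i) applies to $|x|-R$ and gives $|x|\le R$. On a finite graph, Carath\'eodory's existence theorem therefore yields a global solution. In (iii), the truncated solutions are bounded by $R$. At each fixed node their derivatives are bounded uniformly in $n$. By the Arzel\`a--Ascoli theorem and a diagonal argument, every subsequence has a further subsequence that converges at each node. Each equation has finitely many terms, so the limit solves (\ref{eq:sys}). This proves existence in (ii), and uniqueness gives convergence of the whole sequence.

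For Lemma~\ref{lem:nec}, synchronization implies $(\Delta_tx)_i\to0$. Put $\varphi=F_i(x_i)$. By boundedness and (\ref{eq:convex}), $\varphi\le C|\nabla F_i(x_i)|$ for some $C>0$. Hence
$$
\dot\varphi\le-\tfrac12|\nabla F_i(x_i)|^2+\tfrac12|(\Delta_tx)_i|^2\le-\frac{\varphi^2}{2C^2}+o(1),
$$
and $\varphi\to0$. A limit point of one node is a limit point of every node, so it minimizes every $F_i$. \hfill$\square$

\section{Proof of Lemma \ref{lem:window}}

Let $I'\subseteq I$ be an interval of length $T$. Let $\{k,l\}$ be an edge of the reference graph, and put $w=y_k-y_l$. For $s,s'\in I'$,
$$
|w(s)|^2\le2|w(s')|^2+2T\int_{I'}|\dot w|^2 .
$$
Average over $s'$ with density $a_{kl}(s')/\int_{I'}a_{kl}$, multiply by $c_{kl}$, and integrate over $s$. By A4,
$$
\int_{I'}c_{kl}|w|^2\le\frac2\alpha\int_{I'}a_{kl}|w|^2+2T^2\int_{I'}c_{kl}|\dot w|^2 .
$$
Sum over the edges and use $\mathcal E(\dot y)\le2d^*\|\dot y\|^2$. The interval $I$ can be covered by such intervals $I'$ so that almost every point lies in at most two of them. \hfill$\square$

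\section{Proof of Lemma \ref{lem:barrier}}

Let $\Gamma_\nu$ have parameters $(n,\ell)$. On the sites with $n(v)\le n+1$, use the coordinates $X=n+1-v_1$ and $Y=n+1-v_2$, and put
$$
q(X,Y)=X^2+4XY+Y^2,\qquad H=q/n^2+\gamma_n .
$$
Define $U=H$ on $\Gamma_0\cup\dots\cup\Gamma_{\nu-1}$ and $U=\psi$ elsewhere. Then $U\ge0$ and $U(o)\ge6$.

We first check that $H$ is superharmonic for unit conductances at every $v\ne o$ with $n(v)\le n$. The second differences of $q$ in the three lattice directions are $2$, $2$ and $-4$. So the increments of $q$ to the six lattice neighbors sum to zero. At a site with $v_1=0$ and $v_2\ge1$, the neighbors $(X+1,Y)$ and $(X+1,Y-1)$ are missing. Their increments sum to $6Y-1>0$, so the remaining increments have a negative sum. The other boundary is symmetric.

Next, $U\le H$ wherever $H$ is defined. Indeed, on layer $n$ we have $q=\ell(v)^2+6\ell(v)+6\ge\ell(v)^2+6$. On layer $n+1$ we have $q=\ell(v)^2$ and $\psi=\ell(v)^2/(n+1)^2+\gamma_n$.

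At the sites of $\Gamma_1,\dots,\Gamma_{\nu-1}$, we have $U=H$ and all incident conductances equal $1$. The required inequality follows there. If $\ell=0$, the same argument applies on $\Gamma_\nu$, where $\psi=H$.

Finally, let $\ell\ge1$ and $v\in\Gamma_\nu$. By symmetry we may take $(X,Y)=(1,\ell+1)$. Along the edge of conductance $100$, the increment of $n^2U$ is $-(2\ell-1)$. Along each of the at most five other edges, it is at most
$$
q(2,\ell+1)-(\ell^2+6)=10\ell+7 .
$$
Since $5(10\ell+7)\le100(2\ell-1)$ for $\ell\ge1$, the inequality holds at $v$. \hfill$\square$

\end{document}
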